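# A Short Proof of Dimension Independent Communication Complexity for Overparameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Tsaknakis, Yau, Wai and Hong (2022) showed that a network with one wide layer can be trained distributedly, at a linear rate, using quantized messages whose length does not depend on the width of that layer. We give a short, self-contained proof with the same stepsize, rate and message length. A change of variables removes the compression, and one descent inequality then controls both the loss and the length of the trajectory. The proof needs a weaker initialization condition and no more bits.

## 1 Introduction

Consider $K$ agents that train a model on $N$ samples by exchanging bits. Song et al. [2022] proposed to compress each local gradient linearly and then quantize it. Their Theorem 4.4 establishes the communication complexity of this scheme for deep networks. Its proof imports eight network estimates and propagates eight relations by induction. It treats separately the compressed and uncompressed layers, the quantized and unquantized updates, and the first and later iterations. We ask how much of this is needed.

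**Contributions.** We reprove the theorem using two observations.

- The algorithm is quantized gradient descent on the restriction of the loss to an affine subspace. In coordinates on that subspace, neither the compression nor the wide dimension appears.
- The descent inequality for an inexact gradient has a spare negative term, proportional to the squared step length. This term confines the iterates to a single Euclidean ball, so no layer or singular value has to be followed along the trajectory.

The proof consists of one proposition that does not mention networks and one lemma that does not mention the algorithm. It uses only calculus and elementary linear algebra.

**Related works.** The quantizer is that of Magnússon et al. [2020], and shrinking grids go back to Tsitsiklis and Luo [1987]. The network estimates are essentially those of Nguyen and Mondelli [2020], who build on Nguyen and Hein [2018]. We prove the ones we need.

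The closest convergence analysis is by Ye et al. [2024]. For a single worker, they update the quantizer range from the decoded gradient and use a potential that includes the range. Our rule (B) below is a memoryless variant of theirs. Here the Polyak–Łojasiewicz (PL) inequality is available only near the initialization, so the path length must be bounded as well.

Bounding length by the decrease of the square root of the loss is the argument of Łojasiewicz, used for overparameterized models by Oymak and Soltanolkotabi [2019]. The descent inequality with its spare term appears in Li et al. [2021], and training in a random affine subspace in Li et al. [2018]. Our contribution is to combine these ideas into a proof of the theorem of Song et al.

## 2 Preliminaries

### 2.1 Problem Setup

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\odot$ for the entrywise product. Let $X\in\mathbb R^{N\times n_0}$, $Y\in\mathbb R^{N\times n_L}$ and $W_l\in\mathbb R^{n_{l-1}\times n_l}$, with $L\ge2$. The network is
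$$O_0=X,\qquad Z_l=O_{l-1}W_l,\qquad O_l=a(Z_l)\ \ (l<L),\qquad O_L=Z_L .$$
The first layer is fixed at $W_1^0$, and $\theta$ is the vectorization of $(W_2,\dots,W_L)$. The samples are partitioned among $K\le N$ agents. The loss is
$$f(\theta)=\tfrac12\|O_L-Y\|_F^2=\sum_{k=1}^K f_k(\theta),$$
where $f_k$ collects the rows held by agent $k$.

**Assumption 1.** The widths satisfy $n_1\ge N$ and $n_2\ge\dots\ge n_L$.

**Assumption 2.** We have $a(0)=0$ and $0<\nu\le a'\le1$, and $a'$ is $\rho$-Lipschitz.

### 2.2 The Algorithm

Fix $\tilde B\in\mathbb R^{H\times n_1}$ with $\operatorname{rank}(\tilde BO_1^\top)=N$. The compression matrix $P=\operatorname{diag}(I_{n_2}\otimes\tilde B,\ I)$ multiplies the $W_2$ block by $\tilde B$ and leaves the other blocks unchanged. Its output has length
$$m=Hn_2+\sum_{l=2}^{L-1}n_ln_{l+1}.$$

The map $\operatorname{quant}(c,p,\gamma,b)$ rounds each $c_j$ to the nearest of $2^b$ equally spaced points from $p_j-\gamma$ to $p_j+\gamma$. Hence
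$$\|c-p\|_\infty\le\gamma\quad\Longrightarrow\quad\|\operatorname{quant}(c,p,\gamma,b)-c\|_\infty\le\frac{\gamma}{2^b-1}.\tag{1}$$

Let $g_k^t=P\nabla f_k(\theta^t)$. In Algorithm 1 of Song et al., agent $k$ first broadcasts an approximation $q_k^0$ of $g_k^0$, using $b_0$ bits per entry. The agents then iterate
$$q^t=\sum_{k=1}^Kq_k^t,\qquad \theta^{t+1}=\theta^t-\eta P^\top q^t,\qquad q_k^{t+1}=\operatorname{quant}(g_k^{t+1},q_k^t,\gamma^t,b).\tag{2}$$

### 2.3 Additional Notations

Let $\xi=\|X\|_F$, $s=\max(1,\|\tilde B\|)$, $\lambda_O=s_{\min}(\tilde BO_1^\top)$ and $r_0=\sqrt{2f(\theta^0)}$. We may assume $r_0>0$. Define
$$\beta_l=1+\|W_l^0\|\ \ (l=1,2),\qquad \beta_l=\tfrac32\|W_l^0\|,\quad \delta_l=\tfrac12s_{\min}(W_l^0)\ \ (l\ge3),$$
$$\Lambda_l=\xi\prod_{p\ne l}\beta_p,\qquad \Lambda_*=\max_l\Lambda_l,\qquad R_l=\prod_{p\le l}\max(1,\beta_p),\qquad M=\xi R_L(1+L\rho\xi R_L).$$
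The constants of Song et al., in the form in which their proof uses them, are
$$\phi=\lambda_O^2\prod_{l=3}^L(\nu\delta_l)^2,\qquad \Lambda=Ls^2\Lambda_*,\qquad Q_0=L^{3/2}(\Lambda_*^2+Mr_0),\qquad \alpha=1-\frac{\eta\phi}4 .$$
We abbreviate $G=\Lambda/s$ and $Q=s^2Q_0$, and we consider two rules for the radii:
$$\gamma^t=6\eta Q\,\Gamma_t,\qquad\text{where}\quad \textbf{(A)}\ \ \Gamma_t=G\alpha^{(t+1)/2}r_0\qquad\text{or}\qquad\textbf{(B)}\ \ \Gamma_t=\|q^t\|.\tag{3}$$
Rule (A) is the schedule chosen in the original proof. Rule (B) needs no additional communication, since every agent knows $q^t$.

## 3 Main Result

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and that*
$$8r_0\le\delta\sqrt\phi,\qquad\text{where }\ \delta=\min(1/s,\delta_3,\dots,\delta_L).\tag{4}$$
*Run (2) with either rule in (3), and with*
$$\eta=\frac{\phi}{Q_0\Lambda^2},\qquad \tau=\frac1{18n_2\sqrt{KH}},\qquad b\ge\max\big(\log_2(1+1/\tau),\,b_0\big).$$
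*Let the first messages satisfy $\|q_k^0-g_k^0\|_\infty\le2\tau\gamma^0$. Then for all $t\ge0$,*
$$f(\theta^t)\le(1-\tfrac14\eta\phi)^tf(\theta^0).\tag{5}$$
*Under rule (B), moreover,*
$$f(\theta^{t+1})\le(1-\tfrac14\eta\phi)f(\theta^t).\tag{6}$$
*Under either rule, a loss of at most $\epsilon<f(\theta^0)$ is reached with at most*
$$b\Big(Hn_2+\sum_{l=2}^{L-1}n_ln_{l+1}\Big)\Big\lceil\frac4{\eta\phi}\log\frac{f(\theta^0)}\epsilon\Big\rceil\quad\text{bits per agent.}$$

**Remark 1.** The hypotheses of Theorem 4.4 of Song et al. imply ours; see Section 5. That theorem displays (6) and leaves the radii to its proof, which chooses (A) and establishes (5). Theorem 1 gives both the inequality proved there and the inequality displayed there. The distinction is necessary, because (6) can fail under (A); see Appendix A.

## 4 The Proof of Theorem 1

Define
$$h_k(x)=f_k(\theta^0+P^\top x),\qquad h=\sum_kh_k,\qquad r(x)=\sqrt{2h(x)},\qquad x\in\mathbb R^m.$$
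By the chain rule, (2) generates $\theta^t=\theta^0+P^\top x^t$, where $x^0=0$ and
$$g_k^t=\nabla h_k(x^t),\qquad x^{t+1}=x^t-\eta q^t,\qquad q_k^{t+1}=\operatorname{quant}(g_k^{t+1},q_k^t,\gamma^t,b).\tag{7}$$
We first analyze (7) for general functions, and then verify the hypotheses for the network.

### 4.1 Quantized Descent under a Local PL Condition

**Proposition 1.** *Let $h_1,\dots,h_K$ be $C^1$ functions on $\mathbb R^m$ with sum $h\ge0$. Put $r=\sqrt{2h}$ and $r_0=r(0)$. Let $\phi,G,Q,\eta,\tau$ be positive numbers with*
$$2\phi\le G\sqrt\phi\le Q,\qquad \eta Q\le\tfrac14,\qquad \tau\le\tfrac14,\qquad 36K\sqrt m\,\tau\,\eta QG\le\sqrt\phi.\tag{8}$$
*Suppose that for all $x,x'$ in $\mathcal B=\{x:\|x\|\le8r_0/\sqrt\phi\}$ with $r(x)\le r_0$,*
$$\sqrt\phi\,r(x)\le\|\nabla h(x)\|\le G\,r(x),\tag{9}$$
$$\|\nabla\psi(x')-\nabla\psi(x)\|\le Q\|x'-x\|\qquad\text{for }\psi\in\{h,h_1,\dots,h_K\}.\tag{10}$$
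*Run (7) with the radii (3), where $\alpha=1-\eta\phi/4$, $2^b-1\ge1/\tau$ and $\|q_k^0-g_k^0\|_\infty\le2\tau\gamma^0$. Then $h(x^t)\le\alpha^th(0)$ for all $t$. Under (B), also $h(x^{t+1})\le\alpha h(x^t)$.*

**Proof.** Let $r_t=r(x^t)$ and $e^t=q^t-\nabla h(x^t)$. Set $S_t=\alpha^{t/2}r_0$ under (A) and $S_t=0$ under (B), and let $V_t=(r_t^2+S_t^2)^{1/2}$. We show by induction that
$$\text{(a)}\ \ r_t\le\alpha^{t/2}r_0,\qquad \text{(b)}\ \ \sqrt\phi\,\|x^t\|+4V_t\le6r_0,\qquad \text{(c)}\ \ \max_k\|q_k^t-g_k^t\|_\infty\le2\tau\gamma^t.$$
These hold at $t=0$, since $4\sqrt2\le6$. Assume that they hold at $t$. Note that (8) gives $\eta\phi\le1/8$.

**Step 1: the next iterate lies in $\mathcal B$.** By (c) and (8),
$$\|e^t\|\le2K\sqrt m\,\tau\gamma^t\le\frac{\sqrt\phi}{3G}\,\Gamma_t\le\frac{\Gamma_t}6.\tag{11}$$
With (9) and (a), this gives $\|q^t\|\le G\alpha^{t/2}r_0+\Gamma_t/6$. Substituting either value of $\Gamma_t$, we obtain
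$$\|q^t\|\le2Gr_0,\qquad \|q^t\|\le3\Gamma_t,\qquad \|e^t\|^2\le\tfrac19\big(\phi S_t^2+\|q^t\|^2\big).\tag{12}$$
In particular $\sqrt\phi\,\eta\|q^t\|\le2\eta Qr_0\le r_0$, so $x^{t+1}\in\mathcal B$ by (b).

**Step 2: one inequality gives (a) and (b).** We have
$$\begin{aligned}
r_{t+1}^2&\overset{(i)}\le r_t^2-2\eta\langle\nabla h(x^t),q^t\rangle+\tfrac\eta4\|q^t\|^2\\
&\overset{(ii)}=r_t^2-\eta\|\nabla h(x^t)\|^2+\eta\|e^t\|^2-\tfrac{3\eta}4\|q^t\|^2\\
&\overset{(iii)}\le(1-\eta\phi)r_t^2+\tfrac{\eta\phi}9S_t^2-\tfrac\eta2\|q^t\|^2,
\end{aligned}\tag{13}$$
where (i) integrates (10) along the step and uses $\eta Q\le1/4$; (ii) expands $\|e^t\|^2$; and (iii) uses (9) and (12). This proves (a) at $t+1$. Under (B) it also proves $r_{t+1}^2\le\alpha r_t^2$.

Next, add $S_{t+1}^2=(1-\eta\phi/4)S_t^2$ to (13). Since $\frac14-\frac19\ge\frac18$,
$$2V_t(V_t-V_{t+1})\ \ge\ V_t^2-V_{t+1}^2\ \ge\ \tfrac{\eta\phi}8V_t^2+\tfrac\eta2\|q^t\|^2\ \ge\ \tfrac12\sqrt\phi\,V_t\,\eta\|q^t\|,$$
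where the last step is the AM–GM inequality. Therefore
$$\sqrt\phi\,\|x^{t+1}-x^t\|\le4(V_t-V_{t+1}).$$
(If $V_t=0$, the middle inequality forces $q^t=0$ and $V_{t+1}=0$.) This proves (b) at $t+1$.

**Step 3: the quantizer stays in range.** By (10), (c) and (12),
$$\|g_k^{t+1}-q_k^t\|_\infty\le\eta Q\|q^t\|+2\tau\gamma^t\le\tfrac12\gamma^t+\tfrac12\gamma^t=\gamma^t.$$
So (1) gives $\|q_k^{t+1}-g_k^{t+1}\|_\infty\le\tau\gamma^t$, and (c) follows at $t+1$ once $\Gamma_{t+1}\ge\Gamma_t/2$. This is clear under (A). Under (B), the bound just obtained and (11) give $\|e^{t+1}\|\le\Gamma_t/12$. Hence
$$\|q^{t+1}-q^t\|\le\|e^{t+1}\|+\eta Q\|q^t\|+\|e^t\|\le\big(\tfrac1{12}+\tfrac14+\tfrac16\big)\|q^t\|=\tfrac12\|q^t\|,$$
and so $\|q^{t+1}\|\ge\|q^t\|/2$. ∎

### 4.2 The Network near Its Initialization

**Lemma 1.** *For the network, (9) and (10) hold whenever $\|x\|,\|x'\|\le\delta$ and $r(x)\le r_0$.*

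**Proof.** On the ball $\|x\|\le\delta$, the matrix $W_2$ is within $s\delta\le1$ of $W_2^0$, and $W_l$ is within $\delta_l$ of $W_l^0$ for $l\ge3$. Thus, throughout the ball,
$$\|W_l\|\le\beta_l,\qquad \|O_l\|_F\le\xi\beta_1\cdots\beta_l,\qquad s_{\min}(W_l)\ge\delta_l\ \ (l\ge3).$$

*Lower bound.* Backpropagation reads $E_L=O_L-Y$ and $E_{l-1}=a'(Z_{l-1})\odot(E_lW_l^\top)$. For $l\ge3$ we have $n_{l-1}\ge n_l$, so $\|E_{l-1}\|_F\ge\nu\delta_l\|E_l\|_F$. The first block of $\nabla h$ is $\tilde BO_1^\top E_2$. Its norm is at least $\lambda_O\|E_2\|_F\ge\sqrt\phi\,r(x)$.

*Upper bound.* Let a dot denote the derivative with respect to $\theta$ in a direction $U=(U_2,\dots,U_L)$. Put $u_l=\|U_l\|_F$ and $u=\sum_lu_l\le\sqrt L\,\|\operatorname{vec}U\|$. Then $\dot O_1=0$ and
$$\dot Z_l=\dot O_{l-1}W_l+O_{l-1}U_l,\qquad \dot O_l=a'(Z_l)\odot\dot Z_l,\tag{14}$$
with $a'$ replaced by $1$ when $l=L$. By induction on $l$,
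$$\|\dot O_l\|_F\le\|\dot Z_l\|_F\le\xi\sum_{j=2}^lu_j\prod_{p\le l,\ p\ne j}\beta_p\le\xi R_l\sum_{j=2}^lu_j.\tag{15}$$
At $l=L$, this shows that the Jacobian $J$ of $\operatorname{vec}O_L$ satisfies $\|J\|\le\sqrt L\Lambda_*$. Since $\|P\|\le s$, we get $\|\nabla h(x)\|\le s\sqrt L\Lambda_*r(x)\le G\,r(x)$.

*Smoothness.* Let $\theta,\theta'$ correspond to $x,x'$, and let $\Delta$ denote the value at $\theta'$ minus the value at $\theta$. Put $v_l=\|\Delta W_l\|_F$ and $v=\sum_lv_l\le\sqrt L\|\Delta\theta\|$. Integrating (15) along the segment bounds both $\|\Delta O_l\|_F$ and $\|\Delta Z_l\|_F$ by $\xi R_l\sum_{j=2}^lv_j$. Taking differences in (14), one factor at a time, gives
$$\|\Delta\dot O_l\|_F\le\beta_l\|\Delta\dot O_{l-1}\|_F+\xi R_{l-1}\sum_{j=2}^{l-1}(u_jv_l+v_ju_l)+\rho\xi^2R_l^2\,uv.$$
Divide by $R_l$ and sum over $l$. Each product $u_iv_j$ with $i\ne j$ occurs once in the middle terms, so $\|\Delta\dot O_L\|_F\le Muv$. Hence $\|\Delta J\|\le LM\|\Delta\theta\|$, and
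$$\|\Delta\nabla f\|=\big\|J(\theta')^\top\operatorname{vec}\Delta O_L+(\Delta J)^\top\operatorname{vec}(O_L(\theta)-Y)\big\|\le L(\Lambda_*^2+Mr_0)\|\Delta\theta\|\le Q_0\|\Delta\theta\|.$$
The same bound holds for $f_k$, since one only replaces the other agents' rows of $\Delta O_L$ and $O_L-Y$ by zero. Passing from $\theta$ to $x$ costs a factor $\|P\|^2\le s^2$, which gives (10). ∎

### 4.3 Completing the Proof

By (4), the ball $\mathcal B$ has radius at most $\delta$, so Lemma 1 supplies (9) and (10). It remains to check (8).

We have $\sqrt N\lambda_O\le\|\tilde BO_1^\top\|_F\le s\xi\beta_1$. Since $\nu\le1\le\beta_2$ and $\delta_p\le\beta_p$, it follows that
$$\sqrt{N\phi}\le s\Lambda_2,\qquad \sqrt{N\phi}\le s\delta_l\Lambda_l\quad(l\ge3).\tag{16}$$
Thus $G=Ls\Lambda_*\ge L\sqrt{N\phi}\ge2\sqrt\phi$. Consequently $\eta Q=\phi/G^2\le1/4$ and $G\sqrt\phi\le Ls^2\Lambda_*^2\le Q$. Clearly $\tau\le1/4$. Finally, $K\le N$ and $m\le(L-1)Hn_2^2\le L^2Hn_2^2/4$ give
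$$\frac{36K\sqrt m\,\tau\,\eta QG}{\sqrt\phi}=36K\sqrt m\,\tau\,\frac{\sqrt\phi}G\le\frac{36\tau\sqrt{Km}}L\le18\,\tau\,n_2\sqrt{KH}=1.$$

Proposition 1 now yields (5) and (6). By (5), $\lceil\frac4{\eta\phi}\log(f(\theta^0)/\epsilon)\rceil$ iterations suffice, and each costs at most $bm$ bits per agent. ∎

## 5 Comparison with the Original Hypotheses

**Initialization.** Song et al. impose their condition (46) in order to obtain the inequalities
$$8s^2\Lambda_2r_0\le\phi,\qquad 8\Lambda_lr_0\le\phi\,\delta_l\quad(l\ge3),$$
which it gives with a factor to spare (Steps 1.a and 2.a of their Appendix G.4). These imply (4). If $\delta=1/s$, combine the first with $\sqrt\phi\le s\Lambda_2$. If $\delta=\delta_l\le1/s$, combine the second with $\sqrt\phi\le s\delta_l\Lambda_l\le\Lambda_l$. Both bounds on $\sqrt\phi$ come from (16).

**First messages.** They take $q_k^0$ sufficiently close to $g_k^0$, and carry out the proof with $q^0=g^0$. Our condition holds in both cases, because $\gamma^0$ has a positive limit as $q_k^0\to g_k^0$. Under (B), this follows from (9).

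**Number of bits.** Write $\tau_*$ for their precision parameter. They assume $\|\tilde B\|\ge1$ and set $\lambda=6\sqrt2\,s\eta Q_0\Lambda$. Their Step 2.d requires
$$\eta^2\Big(\frac12+\frac{2(1-\eta\phi)}{\eta\phi}\Big)(\Lambda\lambda\tau_*d)^2\le\frac{\eta\phi}4,$$
with a dimension factor $d\ge Hn_1n_2\|\tilde B^\top\|_\infty\ge n_2\sqrt{Hn_1}$. Since $\Lambda\lambda=6\sqrt2s\phi$, $\eta\phi\le1/8$ and $n_1\ge K$, this forces $1/\tau_*\ge22d\ge1/\tau$. So their $b$ is admissible in Theorem 1. Unlike $\tau_*$, our $\tau$ does not involve $n_1$.

**Remark 2 (other models).** Proposition 1 also applies to linear regression, $f(\theta)=\frac12\|A\theta-y\|^2$, with a compression matrix $B$ having $H$ rows. Let $0<\mu\le\ell$ be the extreme eigenvalues of $AB^\top BA^\top$, and let $\kappa=\ell/\mu$. Then (8)–(10) hold with
$$\phi=\mu,\qquad G=2\sqrt\ell,\qquad Q=2\ell,\qquad \eta=\frac1{8\ell},\qquad \tau=\frac1{18K\sqrt{H\kappa}}.$$
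The cost is $bH\lceil32\kappa\log(f(\theta^0)/\epsilon)\rceil$ bits per agent. The proof of Theorem 4.2 of Song et al., which uses a different stepsize, gives order $\kappa^4$ in place of $\kappa$.

## A One-Step Contraction Can Fail under Rule (A)

This example justifies Remark 1 and is not used in the proof of Theorem 1.

Take $L=2$, $K=N=H=1$, all widths equal to $1$, $a(z)=z$ and $\rho=1$. Let $X=W_1^0=\tilde B=1$, $W_2^0=0$ and $Y=-r_0$. Choose $r_0>0$ transcendental and as small as the initialization condition requires. Then $\phi=1$, $\Lambda=4$ and $Q_0=2^{3/2}(4+10r_0)$, so $\sigma=\sqrt\alpha$ is transcendental.

Fix any $b$, drop the agent index, and start from $q^0=g^0=r_0$. The grid points are odd multiples of $\gamma^t/(2^b-1)$ away from the center. Therefore
$$g^{t+1}=g^t-\eta q^t,\qquad q^{t+1}-q^t=c\,r_0\,j_t\,\sigma^{t+1},\qquad c=\frac3{2(2^b-1)},$$
where the $j_t$ are odd integers with $|j_t|<2^b$.

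Suppose that (6) holds for all $t$. Since $f(\theta^t)=(g^t)^2/2$, the ratio $|g^t|/\sigma^t$ decreases to a limit $w$. Write $g^t=\varepsilon_t\sigma^t(w+o(1))$ with $\varepsilon_t=\pm1$. Taking second differences gives
$$w\,(\varepsilon_{t+2}\sigma^2-2\varepsilon_{t+1}\sigma+\varepsilon_t)=-\eta c\,r_0\sigma j_t+o(1).$$
Apart from the $o(1)$ term, both sides take finitely many values, so that term vanishes for large $t$. In particular $w\ne0$.

Compare the equations at $t$ and $t+1$. As $\sigma$ is transcendental, the two quadratic polynomials are proportional, and
$$j_{t+1}/j_t=\varepsilon_{t+1}/\varepsilon_t=\varepsilon_{t+2}/\varepsilon_{t+1}\qquad\text{for large }t.$$
Thus $(j_t)$ is eventually constant or alternating. Hence $F(z)=\sum_{t\ge0}j_tz^{t+1}$ is a rational function over $\mathbb Q$, with $F(0)=0$.

Finally, $q^t=(g^t-g^{t+1})/\eta\to0$ and $q^0=r_0$ give $F(\sigma)=-1/c$. By transcendence, $F$ is then identically $-1/c$, which contradicts $F(0)=0$. ∎
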